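\documentclass[10pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{subprob}{Subproblem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}
\title{\Large\bf Optimal Control for MFSDEs with Multiple Defaults:\\
A Short Proof of the Maximum Principles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.6in}
\noindent{\bf Abstract.}
In this paper, we give a short proof of the sufficient and the necessary maximum principles of Gou, Huang, Wang and Kang for conditional mean-field stochastic differential equations with multiple defaults. We assume immersion, bounded intensities, no simultaneous defaults, coefficients with bounded first derivatives and a differentiable continuation value. Both principles are read off from one exact formula for the increment of the performance functional, so the state is never differentiated with respect to the control. The formula comes from the duality between integration and the linear backward equation. By the same duality, a single estimate solves both the forward and the backward equations with Lipschitz coefficients. We also prove the backward induction, when the subproblems have maximizers, and the predictable representation property. Two of the original hypotheses need correction: the sufficient principle requires a convex control set in addition to concavity, and the backward driver must be Lipschitz for the intensity-weighted norm. Examples show that the two statements fail as printed.
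\end{minipage}
\end{center}

\section{Introduction}
Progressive enlargement of filtration, which goes back to Jeulin and Yor, is the usual way to add default times to a Brownian model; see \cite{AJ}. In this framework, Pham \cite{Pham} split a control problem with several defaults into a backward sequence of subproblems, and Bachir Cherif, Agram and Dahl \cite{BAD} obtained maximum principles for one default. Backward stochastic differential equations (BSDEs) with defaults were solved in \cite{PX,DQS} and, recently, in \cite{GW}.

Gou, Huang, Wang and Kang \cite{GHWK} treated conditional mean-field stochastic differential equations with multiple defaults (MMFSDEs). Their main result reduces the control problem to subproblems between consecutive defaults and gives a sufficient and a necessary maximum principle for each of them \cite[Theorems 3.1--3.3]{GHWK}. It relies on the solvability of the MMFSDE and of the corresponding backward equation (MMFBSDE) \cite[Theorems 4.1 and 4.2]{GHWK}. The proofs follow the standard scheme. The forward and the backward equation each receive their own estimates, and each principle receives its own computation with It\^o's formula. The necessary principle also needs the derivative of the state with respect to the control. Its existence is taken for granted in \cite{GHWK}; a complete treatment, such as \cite{CD} for McKean--Vlasov diffusions, solves a variational equation and proves that the difference quotients converge to its solution.

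Our purpose is to prove these five theorems with much less. Several ingredients are known. The duality between forward and backward equations is due to Bismut \cite{Bismut}. L\"u and Zhang \cite{LZ} use it to define solutions of BSDEs, and Backhoff and Silva \cite[Proposition 3.1]{BS} express it through adjoint operators; these two works are the closest to our Lemma \ref{dual}. Exponentially weighted norms are standard \cite{EPQ}, and other treatments of BSDEs which avoid It\^o's formula or use an abstract fixed point can be found in \cite{PR,CN}. Increment formulas go back to Rozonoer \cite{Roz} and underlie Mangasarian's sufficiency argument \cite{Man}. A stochastic one is used by Kerimkulov, \v{S}i\v{s}ka and Szpruch \cite[Lemma 2.3]{KSS}, who estimate its remainder assuming bounded second derivatives and a diffusion coefficient affine in the state.

The simplifications obtained here are the following. (i) The variational equation and the convergence of difference quotients disappear. We expand only the scalar Hamiltonian, in $L^1$, for which first derivatives and Lipschitz dependence of the state suffice. (ii) One identity gives both principles, and it even gives Fr\'echet differentiability of the performance functional. (iii) The backward equation needs no estimate of its own, since the required bound is the transpose of the forward one. No result of \cite{GHWK} and no theorem on BSDEs or enlarged filtrations is used. Beyond the basic properties of martingales and stochastic integrals, the only probabilistic theorem we quote is It\^o's representation theorem in the Brownian filtration.

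Our theorems carry the same numbers as in \cite{GHWK}. Remarks \ref{r1} and \ref{r2} explain how we read its setting, and Examples \ref{ex1} and \ref{ex2} justify the two corrected hypotheses. The investment example and the stability results of \cite{GHWK} are not considered.

The paper is arranged as follows. Section 2 contains the model and the duality lemma. Section 3 treats the backward induction and the maximum principles. Section 4, which does not depend on Section 3, proves the solvability results, and Section 5 concludes.

\section{Problem Formulation}
Let $B$ be a Brownian motion with completed natural filtration $\mathcal F$, and let $0\le\tau_1\le\cdots\le\tau_n\le\infty$ be random times. Put $\mathbb H^k_t=\ind_{\tau_k\le t}$ and $\mathbb H=\sum_k\mathbb H^k$. Let $\FF$ be the usual augmentation of the filtration generated by $B,\mathbb H^1,\dots,\mathbb H^n$. The following assumption is in force throughout.

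\begin{assumption}\label{AH}
(i) Every $\mathcal F$-martingale is an $\FF$-martingale.
(ii) There are bounded $\FF$-predictable processes $\gamma_k\ge0$ such that $A^k_t=\mathbb H^k_t-\int_0^t\gamma_k\,ds$, $t\geq 0$, are $\FF$-martingales.
(iii) Almost surely, no two of the $\tau_k$ coincide in $(0,\infty)$.
\end{assumption}

Fix $T>0$. Set $T_0=0$, $T_k=\tau_k\wedge T$ for $1\le k\le n$, and $T_{n+1}=T$. For $0\le k\le n$, write
$$\chi_k=\ind_{(T_k,T_{k+1}]},\qquad \E_k=\E[\,\cdot\,|\FF_{T_k}].$$
For $j\ne k+1$ we have $\int\chi_k\,d\mathbb H^j=0$, and hence $\chi_k\gamma_j=0$ a.e.

\begin{defn}
(i) $L$ is the Hilbert space of progressively measurable processes in $L^2([0,T]\times\Omega)$.

(ii) For $y=(p,q,r_1,\dots,r_n)$, put $y\cdot y'=pp'+qq'+\sum_k\gamma_kr_kr'_k$ and $|y|^2=y\cdot y$. Then $K$ is the Hilbert space of progressively measurable $y$ with $\E\int_0^T|y|^2dt<\infty$.

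(iii) In both spaces $\langle\cdot,\cdot\rangle$ is the inner product and $\|\cdot\|$ the norm. For $\lambda\in\mathbb R$, an equivalent norm is given by $\|y\|_\lambda^2=\E\int_0^Te^{\lambda t}|y(t)|^2dt$.

(iv) For $y=(p,z)\in K$, where $z=(q,r_1,\dots,r_n)$, put
$$I_0z(t)=\int_0^tq\,dB+\sum_{k=1}^n\int_0^tr_k\,dA^k,\qquad Iy(t)=\int_0^tp\,ds+I_0z(t).$$
\end{defn}

Stochastic integrals are taken with predictable representatives, so a c\`adl\`ag integrand is replaced by its left limits. By Assumption \ref{AH}, the martingales $B,A^1,\dots,A^n$ are orthogonal, which gives the isometry $\E|I_0z(t)|^2=\E\int_0^t|(0,z)|^2ds$. We also recall a fact from the construction of the It\^o integral. If $\mathcal E$ is a subfiltration, the processes $\eta\ind_{(s,T]}$, with $\eta$ bounded and $\mathcal E_s$-measurable, span a dense subspace of the $\mathcal E$-adapted elements of $L$. The orthogonal projection onto these elements is $Y\mapsto(\E[Y(t)|\mathcal E_t])_t$.

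For $0\le k\le n$, let $\mathcal M^k,\mathcal G^k,\mathcal S^k$ be subfiltrations of $\FF$ which agree with $\FF$ at $T_k$. This means that each of them contains $E\cap\{T_k\le t\}$ at time $t$ whenever $E\in\FF_{T_k}$. The conditional mean-field operators on $L$ are
$$MY(t)=\sum_{k=0}^n\chi_k(t)\E[\chi_k(t)Y(t)|\mathcal M^k_t],\qquad
NY(t)=\sum_{k=0}^n\chi_k(t)\E[\chi_k(t)Y(t)|\mathcal G^k_t].$$
Each summand has the form $\chi_kP\chi_k$ with $P$ a conditional expectation, the $\chi_k$ have disjoint supports, and $\ind_E\chi_k(t)=\ind_{E\cap\{T_k\le t\}}\chi_k(t)$. Therefore
\begin{equation}\label{M}
M^*=M,\qquad \E|MY(t)|^2\le\E|Y(t)|^2,\qquad M(\ind_E\chi_kY)=\ind_E\chi_kMY\quad(E\in\FF_{T_k}),
\end{equation}
and likewise for $N$.

Let $\mathcal U_k\subset L$ be a nonempty set of processes of the form $\chi_kw$ with $w$ adapted to $\mathcal S^k$. An admissible control is a sum $u=u^0+\dots+u^n$ with $u^k\in\mathcal U_k$. With $\Theta=(X,MX,u,Nu)$, the state equation is
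$$dX=b(t,\Theta)dt+\sigma(t,\Theta)dB+h(t,\Theta)d\mathbb H,\qquad X(0)=x_0\in L^2(\FF_0).$$
Setting $\varphi=(b+h\sum_k\gamma_k,\sigma,h,\dots,h)$ and omitting $t$, we can write it as
\begin{equation}\label{SDE}
X=x_0+I\varphi(\Theta).
\end{equation}

\begin{assumption}\label{Acoef}
The functions $b,\sigma,h,f$ of $(t,\omega)$ and $\theta=(x,m,u,\nu)\in\mathbb R^4$ are progressively measurable, and $g(\omega,x,m)$ is $\FF_T\otimes\mathcal B(\mathbb R^2)$-measurable. The functions $b,\sigma,h$ are uniformly Lipschitz in $(x,m)$, $\varphi(0,0,u,Nu)\in K$ for every admissible $u$, and $|f|+|g|\le C(1+|\theta|^2)$.
\end{assumption}

Under this assumption, which is kept throughout Section 3, equation \eqref{SDE} has a unique solution by Theorem \ref{forward}.

\begin{prob}\label{pb}
Maximize over the admissible controls
$$J(u)=\E_0\Big[\int_0^Tf(\Theta)dt+g\big(X(T),\E[X(T)|\mathcal M^n_T]\big)\Big].$$
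\end{prob}

\begin{remark}\label{r1}
This is the setting of \cite{GHWK}, with the following points made precise.
\begin{itemize}
\item[(a)] We truncate the $\tau_k$ instead of requiring $\tau_n\le T$, because a bounded intensity forces $\mathbb P(\tau_k>T)\ge e^{-CT}\mathbb P(\tau_k>0)$.
\item[(b)] Assumption \ref{AH}(iii) is implicit in the product rule \cite[Lemma 2.1]{GHWK}. If $\tau_1=\tau_2$, a BSDE cannot determine $r_1$ and $r_2$ separately.
\item[(c)] The condition on $\mathcal G^k$ at $T_k$ is the one mentioned in \cite[Remark 3.1]{GHWK}.
\item[(d)] In $M$ and $N$, the $k$-th piece of a process is extended by zero, as \cite{GHWK} does for controls. The choice of extension is immaterial when $\chi_k$ is adapted to the conditioning filtration.
\end{itemize}
\end{remark}

The next lemma is the basis of all that follows.

\begin{lemma}\label{dual}
Let $a\in K$.

(i) For $\lambda>0$ and $\kappa_\lambda=\sqrt{(1+T)/\lambda}$,
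\begin{equation}\label{est}
\E|Ia(t)|^2\le(1+T)\,\E\int_0^t|a|^2ds,\qquad \|Ia\|_{-\lambda}\le\kappa_\lambda\|a\|_{-\lambda}.
\end{equation}

(ii) Let $F\in L$ and $\zeta\in L^2(\FF_T)$. If $y=(p,z)\in K$ solves
\begin{equation}\label{lin}
p(t)=\zeta+\int_t^TF\,ds-\big(I_0z(T)-I_0z(t)\big),\qquad t\in[0,T],
\end{equation}
then
\begin{equation}\label{duality}
\langle y,a\rangle=\langle F,Ia\rangle+\E[\zeta\,Ia(T)].
\end{equation}
\end{lemma}

\begin{proof}
(i) The first bound follows from the Cauchy--Schwarz inequality and the isometry. For the second, multiply it by $e^{-\lambda t}$, integrate, and use $\int_s^Te^{-\lambda t}dt\le e^{-\lambda s}/\lambda$.

(ii) For $a=(\alpha,0)$, insert $p(t)=\E[\zeta+\int_t^TFds|\FF_t]$ into $\langle p,\alpha\rangle$ and use Fubini's theorem. For $a=(0,w)$, the martingale property gives $\E[F(t)I_0w(t)]=\E[F(t)I_0w(T)]$. The right side of \eqref{duality} is then
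\[
\E\Big[\Big(\zeta+\int_0^TFdt\Big)I_0w(T)\Big]=\E\big[(p(0)+I_0z(T))\,I_0w(T)\big]=\langle y,a\rangle.\qedhere
\]
\end{proof}

\section{Backward Induction Method and Maximum Principles}
We first reduce Problem \ref{pb} to subproblems, and then derive both principles from one increment formula.

\subsection{Backward Induction Method}
For $\xi\in L^2(\FF_{T_k})$ and $u\in\mathcal U_k$, Theorem \ref{forward} gives a unique solution $X=X^{k,\xi,u}$ of
\begin{equation}\label{sub}
X=\xi\ind_{[T_k,T]}+I\big(\chi_k\varphi(\Theta)\big),\qquad\Theta=\chi_k\,(X,MX,u,Nu).
\end{equation}
Note that $X(T)=X(T_{k+1})$. Since $M$ and $N$ commute with $\chi_k$, the solution of \eqref{SDE} is obtained by solving \eqref{sub} for $k=0,\dots,n$ in turn, each terminal value being the next initial value. Put $V^{n+1}(\xi)=g(\xi,\E[\xi|\mathcal M^n_T])$ and, for $k=n,\dots,0$,
$$J^k(\xi,u)=\E_k\Big[\int_0^T\chi_kf(\Theta)dt+V^{k+1}\big(X^{k,\xi,u}(T)\big)\Big],\qquad V^k(\xi)=\esssup_{u\in\mathcal U_k}J^k(\xi,u).$$

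\begin{subprob}\label{spb}
Given $k$ and $\xi$, find $\widetilde u^k(\xi)\in\mathcal U_k$ with $J^k(\xi,\widetilde u^k(\xi))=V^k(\xi)$.
\end{subprob}

As in \cite{GHWK}, the reduction presupposes that the subproblems have solutions. In that case every $V^k(\xi)$ is integrable, by backward induction.

\begin{thm}\label{dpp}
Suppose that Subproblem \ref{spb} has a solution for all $k$ and $\xi$. Then $V^k(\xi)$ is the largest conditional gain obtainable from the state $\xi$ at time $T_k$ with controls $u^k,\dots,u^n$. It is attained by choosing $u^j=\widetilde u^j(X(T_j))$ successively for $j=k,\dots,n$. For $k=0$ and $\xi=x_0$, this control solves Problem \ref{pb}.
\end{thm}

\begin{proof}
For any $u^k,\dots,u^n$ and $j\ge k$, the definition of $V^j$ gives
$$V^j(X(T_j))\ge\E_j\Big[\int_0^T\chi_jf(\Theta)dt+V^{j+1}(X(T_{j+1}))\Big],$$
with equality for the stated choice. Apply $\E_k$ and sum over $j$. We get $V^k(\xi)\ge\E_k[\int_{T_k}^Tf(\Theta)dt+V^{n+1}(X(T))]$, again with equality for that choice.
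\end{proof}

\subsection{A Sufficient Maximum Principle}
We need a classical fact about superposition operators.

\begin{lemma}\label{rem}
On a finite measure space, let $\Phi(e,\theta)$ be jointly measurable and differentiable in $\theta\in\mathbb R^d$, with $|\nabla\Phi(e,\theta)|\le G(e)$ for some $G\in L^2$. For a fixed measurable $\Theta$,
$$\|\Phi(\Theta+Z)-\Phi(\Theta)-\nabla\Phi(\Theta)^\top Z\|_{L^1}=o(\|Z\|_{L^2})\qquad\text{as }\|Z\|_{L^2}\to0.$$
\end{lemma}

\begin{proof}
Write the absolute value of the remainder as $|Z|w$, with $w=0$ where $Z=0$. Then $w\le2G$, and $w\to0$ in measure as $Z\to0$ in measure. So $\|w\|_{L^2}\to0$ by dominated convergence, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

For the rest of this section, fix $k$, $\xi$ and $\widehat u\in\mathcal U_k$. Let $\widehat X,\widehat\Theta$ be given by \eqref{sub}, and write $J^k(u)=J^k(\xi,u)$.

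\begin{assumption}\label{Adiff}
(i) $b,\sigma,h,f$ are differentiable in $\theta$ with bounded gradients.

(ii) $V^{k+1}$ maps $L^2(\FF_{T_{k+1}})$ into $L^1$ and has a gradient $\zeta\in L^2(\FF_{T_{k+1}})$ at $\widehat X(T)$, in the sense that
$$\rho(\eta):=\E_k\big[V^{k+1}(\widehat X(T)+\eta)-V^{k+1}(\widehat X(T))-\zeta\eta\big]\quad\text{satisfies}\quad\E|\rho(\eta)|=o(\|\eta\|_{L^2}).$$
\end{assumption}

Define the Hamiltonian
$$H(t,\theta,y)=\chi_k(t)\big(f(t,\theta)+\varphi(t,\theta)\cdot y\big).$$
A hat will indicate evaluation at $(t,\widehat\Theta(t),y(t))$. The adjoint process $y\in K$ is the solution of \eqref{lin} with terminal value $\zeta$ and driver
$$F=\widehat H_x+M\widehat H_m.$$
This driver is affine in $y$ with bounded coefficients, so $y$ exists and is unique by \eqref{M} and Theorem \ref{backward}. We put
$$D=\widehat H_u+N\widehat H_\nu,\qquad R(Z)=H(\widehat\Theta+Z,y)-\widehat H-\nabla_\theta\widehat H^\top Z.$$
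Since $|\nabla_\theta H|\le C(1+|y|)$, Lemma \ref{rem} gives
\begin{equation}\label{small}
\E\int_0^T|R(Z)|dt=o(\|Z\|).
\end{equation}

\begin{remark}\label{r2}
These are the objects of \cite{GHWK}.
\begin{itemize}
\item[(a)] There $V^{k+1}$ is assumed to have bounded derivatives in the state and in a mean-field argument, which we read as a conditional mean, as in $g$. Thus $V^{k+1}(\eta)=\psi(\omega,\eta,P\eta)$, where $P$ is the conditional expectation given a $\sigma$-field between $\FF_{T_k}$ and $\FF_{T_{k+1}}$. Lemma \ref{rem} then yields Assumption \ref{Adiff}(ii) with $\zeta=\psi_x+P\psi_m$.
\item[(b)] On $(T_k,T_{k+1}]$ we have $H=f+(b+\gamma_{k+1}h)p+\sigma q+\gamma_{k+1}hr_{k+1}$, where $\gamma_{n+1}=0$. As $F$ vanishes off this interval, $p(T_{k+1})=\zeta$. Hence $(p,q,r_{k+1})$ solves the adjoint equation of \cite{GHWK} on $[T_k,T_{k+1}]$. Conversely, a square integrable solution on that interval extends to $[0,T]$: use $\zeta$ after $T_{k+1}$, and $\E[p(T_k)|\FF_t]$ with Lemma \ref{PRT} before $T_k$.
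\item[(c)] In \cite{GHWK} the second term of $D$ is printed with $M$. It must be $N$, the operator that acts on the control.
\end{itemize}
\end{remark}

\begin{lemma}[Increment formula]\label{inc}
Let Assumption \ref{Adiff} hold and let $v\in\chi_kL$. Let $X,\Theta$ solve \eqref{sub} for $u=\widehat u+v$, and put $\delta X=X-\widehat X$, $\delta\Theta=\Theta-\widehat\Theta$. Then
\begin{equation}\label{key}
J^k(\widehat u+v)-J^k(\widehat u)=\E_k\int_0^TDv\,dt+\E_k\int_0^TR(\delta\Theta)dt+\rho(\delta X(T)).
\end{equation}
\end{lemma}

\begin{proof}
Put $\delta\varphi=\chi_k(\varphi(\Theta)-\varphi(\widehat\Theta))$ and define $\delta f$ in the same way. For $E\in\FF_{T_k}$ we have $\ind_E\delta\varphi\in K$ and $I(\ind_E\delta\varphi)=\ind_E\delta X$. Taking $a=\ind_E\delta\varphi$ in \eqref{duality}, for all such $E$, gives
$$\E_k[\zeta\,\delta X(T)]=\E_k\int_0^T(\delta\varphi\cdot y-F\delta X)dt.$$
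By \eqref{M}, the operators $M$ and $N$ are symmetric for the form $\E_k\int_0^T\chi_kYY'dt$. Hence
$$\E_k\int_0^T(F\delta X+Dv)dt=\E_k\int_0^T\nabla_\theta\widehat H^\top\delta\Theta\,dt.$$
The left side of \eqref{key} equals $\E_k\int_0^T\delta f\,dt+\E_k[\zeta\,\delta X(T)]+\rho(\delta X(T))$. Substitute the two identities and use $\delta f+\delta\varphi\cdot y=H(\Theta,y)-\widehat H$.
\end{proof}

\begin{thm}\label{suff}
Let Assumption \ref{Adiff} hold and let $\mathcal U_k$ be convex. Suppose that
\begin{itemize}
\item[(i)] (Concavity) $\theta\mapsto H(t,\theta,y(t))$ is concave a.e., and $V^{k+1}$ is concave for the a.s.\ order;
\item[(ii)] (Maximum condition) for every $u\in\mathcal U_k$,
$$\E_k\int_0^TH(t,\widehat X,M\widehat X,u,Nu,y)dt\le\E_k\int_0^T\widehat H\,dt.$$
\end{itemize}
Then $\widehat u$ solves Subproblem \ref{spb}.
\end{thm}

\begin{proof}
Let $u\in\mathcal U_k$ and $v=u-\widehat u$. We show that the three terms on the right of \eqref{key} are nonpositive. Condition (ii) for $\widehat u+\varepsilon v$, $0<\varepsilon\le1$, reads
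$$\varepsilon\,\E_k\int_0^TDv\,dt+\E_k\int_0^TR\big(\varepsilon(0,0,v,Nv)\big)dt\le0.$$
Dividing by $\varepsilon$ and using \eqref{small}, we get $\E_k\int_0^TDv\,dt\le0$. Concavity of $H$ gives $R\le0$. Finally, $\rho$ is concave and $\rho(0)=0$, so $\rho(\eta)\le\rho(\varepsilon\eta)/\varepsilon$, and the right side tends to $0$ in $L^1$.
\end{proof}

The maximum condition of \cite{GHWK} compares the two Hamiltonians at each $t$, conditionally on $\mathcal S^k_t$ or $\mathcal G^k_t$. It implies (ii): multiply by $\ind_{E\cap\{T_k\le t\}}$ with $E\in\FF_{T_k}$, take expectations and integrate in $t$. Convexity of $\mathcal U_k$ is not listed in \cite[Theorem 3.2]{GHWK}, but it cannot be omitted.

\begin{example}\label{ex1}
Take no defaults, $T=1$, $dX=u\,dt$, $x_0=0$ and $g=0$, with the two constant controls $\pm1$. Let $f=-\ell(x-u)-u/2$, where $\ell$ is convex with bounded derivative and $\ell(s)=s^2$ on $[-2,2]$. Then $H=f+pu$ is concave. For $\widehat u=1$ we find $\widehat X(t)=t$ and $p(t)=(1-t)^2$, and along this pair $H|_{u=1}-H|_{u=-1}=1+2t^2>0$. Nevertheless $J(-1)=J(1)+1$.
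\end{example}

\subsection{A Necessary Maximum Principle}
As in \cite{GHWK}, we need enough test controls.

\begin{assumption}\label{Atest}
$\eta\ind_{(s,T]}\chi_k\in\mathcal U_k$ for all $s\in[0,T]$ and all bounded $\mathcal S^k_s$-measurable $\eta$.
\end{assumption}

\begin{thm}\label{nec}
Under Assumption \ref{Adiff}, the map $J^k:\chi_kL\to L^1(\FF_{T_k})$ is Fr\'echet differentiable at $\widehat u$, with derivative $v\mapsto\E_k\int_0^TDv\,dt$. If Assumption \ref{Atest} also holds, the following are equivalent:
\begin{itemize}
\item[(i)] $\frac{d}{d\varepsilon}J^k(\widehat u+\varepsilon v)\big|_{\varepsilon=0}=0$ in $L^1$ for all $v\in\mathcal U_k$;
\item[(ii)] $\E[\widehat H_u(t)+N\widehat H_\nu(t)\,|\,\mathcal S^k_t]=0$ a.s., for a.e.\ $t$.
\end{itemize}
\end{thm}

\begin{proof}
We keep the notation of Lemma \ref{inc}. Since $\delta X=I\delta\varphi$ and $\varphi$ is Lipschitz, \eqref{M} and \eqref{est} give
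$$\|\delta X\|_{-\lambda}\le C\kappa_\lambda\big(\|\delta X\|_{-\lambda}+\|v\|_{-\lambda}\big),$$
with $C$ independent of $\lambda$. Choosing $C\kappa_\lambda\le1/2$, we obtain $\|\delta\Theta\|=O(\|v\|)$, and then $\|\delta X(T)\|_{L^2}=O(\|v\|)$ by \eqref{est}. So the last two terms of \eqref{key} are $o(\|v\|)$ in $L^1$. This proves the first assertion.

Recall that $D=\chi_kD$. If (i) holds, taking expectations shows that $D$ is orthogonal to every $\eta\ind_{(s,T]}$ of Assumption \ref{Atest}. Its projection onto the $\mathcal S^k$-adapted processes therefore vanishes, which is (ii). Conversely, let $v=\chi_kw\in\mathcal U_k$ and $E\in\FF_{T_k}$. Then $\ind_ED(t)v(t)$ is $D(t)$ times the $\mathcal S^k_t$-measurable variable $\ind_{E\cap\{T_k\le t\}}w(t)$. Hence (ii) gives $\E[\ind_E\int_0^TDv\,dt]=0$, which is (i).
\end{proof}

In particular, (ii) holds at an optimal $\widehat u$ if, for each test control $v$ of Assumption \ref{Atest}, $\widehat u+\varepsilon v$ is admissible for small $|\varepsilon|$.

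\section{Solvability of MMFSDEs and MMFBSDEs}
Call a map $\Phi$ from $L$ to $K$, or from $K$ to $L$, \emph{Lipschitz at each time} if there is a constant $C$ such that, for all $Y,Y'$,
\begin{equation}\label{lip}
\E|\Phi(Y)(t)-\Phi(Y')(t)|^2\le C^2\,\E|Y(t)-Y'(t)|^2\qquad\text{for a.e. }t.
\end{equation}
Such a map is $C$-Lipschitz for every norm $\|\cdot\|_\lambda$.

\subsection{Solution to MMFSDEs}
\begin{thm}\label{forward}
If $X_0\in L$ and $\Phi:L\to K$ is Lipschitz at each time, then $X=X_0+I\Phi(X)$ has a unique solution in $L$. In particular, \eqref{SDE} and \eqref{sub} are uniquely solvable whenever $b,\sigma,h$ are uniformly Lipschitz in $(x,m)$ and the integrand at $X=0$ belongs to $K$.
\end{thm}

\begin{proof}
By \eqref{est}, the map $X\mapsto X_0+I\Phi(X)$ is $C\kappa_\lambda$-Lipschitz for $\|\cdot\|_{-\lambda}$, hence a contraction for large $\lambda$. The integrands of \eqref{SDE} and \eqref{sub} satisfy \eqref{lip} by \eqref{M} and the boundedness of the $\gamma_k$.
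\end{proof}

\subsection{Solution to MMFBSDEs}
For $F:K\to L$, consider the equation
\begin{equation}\label{BSDE}
dp=-F(y)\,dt+q\,dB+\sum_{k=1}^nr_k\,dA^k,\qquad p(T)=\zeta,
\end{equation}
in the unknown $y=(p,q,r_1,\dots,r_n)\in K$. The case $F=0$ is the predictable representation property. Results of this kind are due to Jacod \cite{Jacod} and Kusuoka \cite{Kus}, and \cite{GHWK} quotes one without proof. We include a direct argument. It uses It\^o's theorem: for $Y\in L^2(\mathcal F_\infty)$, the martingale $\E[Y|\mathcal F_t]$ is a constant plus the Brownian integral of a square integrable predictable process.

\begin{lemma}\label{PRT}
Every $\xi\in L^2(\FF_T)$ equals $\E[\xi|\FF_0]+I_0z(T)$ for some $(0,z)\in K$.
\end{lemma}

\begin{proof}
By the isometry, the variables of this form make up a closed subspace. Let $\xi\in L^2(\FF_T)$ be orthogonal to it, and let $Z(t)=\E[\xi|\FF_t]$, $t\ge0$. Note that $\xi$ is also orthogonal to square integrable martingale increments after $T$.

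Let $\pi(t)\in[0,\infty]^n$ have $k$-th entry $\tau_k$ if $\tau_k\le t$, and $\infty$ otherwise. Let $\pi^k(s)$ be $\pi(s-)$ with its $k$-th entry replaced by $s$. For a bounded $\mathcal F_\infty\otimes\mathcal B([0,\infty]^n)$-measurable function $\Phi$, put $\Delta_k\Phi(s)=\Phi(\pi^k(s))-\Phi(\pi(s-))$. We claim that
\begin{equation}\label{claim}
\E[Z(t)\Phi(\pi(t))]=\sum_{k=1}^n\E\int_0^tZ(s)\gamma_k(s)\Delta_k\Phi(s)\,ds.
\end{equation}
By the monotone class theorem, it suffices to take $\Phi=Y\psi$, with $Y$ bounded and $\mathcal F_\infty$-measurable and $\psi$ bounded and Borel. By Assumption \ref{AH}(i), $Y_t=\E[Y|\mathcal F_t]$ equals $\E[Y|\FF_t]$. So $Y$ may be replaced by $Y_t$ on the left of \eqref{claim} and by $Y_s$ on the right, after which $Z$ may be replaced by $\xi$ on both sides. Since $\pi$ is piecewise constant and changes one entry at a time, summation by parts gives
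$$Y_t\psi(\pi(t))=Y_0\psi(\pi(0))+\int_0^t\psi(\pi(s-))dY_s+\sum_{k=1}^n\int_0^tY_s\Delta_k\psi(s)\big(dA^k_s+\gamma_k(s)ds\big).$$
Multiply by $\xi$ and take expectations. By It\^o's theorem and the orthogonality of $\xi$, only the $ds$-terms remain. This proves \eqref{claim}.

For all but countably many $t$ we have $Z(t)=Z(t-)$ a.s., so that $Z(t)$ is measurable for $\mathcal F_t\vee\sigma(\pi(t))$ up to null sets. For such $t$, choose $|\Phi|\le1$ with $\Phi(\pi(t))=\operatorname{sgn}Z(t)$. Then \eqref{claim} gives $\E|Z(t)|\le C\int_0^t\E|Z(s)|ds$. By Gronwall's inequality $Z(t)=0$ for a.e.\ $t$, and taking $t>T$ gives $\xi=0$.
\end{proof}

\begin{thm}\label{backward}
If $\zeta\in L^2(\FF_T)$ and $F:K\to L$ is Lipschitz at each time, then \eqref{BSDE} has a unique solution in $K$.
\end{thm}

\begin{proof}
Given $y\in K$, write $\zeta+\int_0^TF(y)dt=p_0+I_0z(T)$ by Lemma \ref{PRT}, and put $p(t)=p_0+I_0z(t)-\int_0^tF(y)ds$. Then $\Psi(y)=(p,z)$ solves \eqref{lin} with driver $F(y)$, and by \eqref{duality} it is the only solution. Thus the solutions of \eqref{BSDE} are the fixed points of $\Psi$. Let $\delta=\Psi(y)-\Psi(y')$ and $a=e^{\lambda t}\delta$, so that $\|a\|_{-\lambda}=\|\delta\|_\lambda$. Lemma \ref{dual} gives
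$$\|\delta\|_\lambda^2=\langle\delta,a\rangle=\langle F(y)-F(y'),Ia\rangle\le C\|y-y'\|_\lambda\,\kappa_\lambda\|\delta\|_\lambda.$$
Hence $\Psi$ is a contraction for large $\lambda$.
\end{proof}

\begin{remark}
The driver in \cite[Theorem 4.2]{GHWK} is a function of $p,q,r_k$ and of their images under $Q=M(W\,\cdot\,)$, where $W$ is bounded. To make $Qr_k$ unambiguous, set $r_k=0$ on $\{\gamma_k=0\}$. The squared increment of that driver is assumed to be at most
$$C\Big(|\delta p|^2+|Q\delta p|^2+|\delta q|^2+|Q\delta q|^2+\sum_k\sqrt{\gamma_k}\,\big(|\delta r_k|^2+|Q\delta r_k|^2\big)\Big).$$
If each $\gamma_k$ is bounded away from zero on $\{\gamma_k>0\}$, this implies \eqref{lip} by \eqref{M}. For general intensities, \eqref{lip} follows once $\sqrt{\gamma_k}$ is replaced by $\gamma_k$, provided that $\E[\gamma_k|Qr_k|^2]\le C\E[\gamma_k|r_k|^2]$ at each time. The latter holds, for instance, if $W^2\le C\gamma_k$ on $\{\gamma_k>0\}$, or if $\gamma_k$ is $\chi_{k-1}$ times an $\mathcal M^{k-1}$-adapted process. The proof in \cite{GHWK} in fact uses \eqref{lip}, integrated in time. The printed condition alone is not sufficient, as we now show.
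\end{remark}

\begin{example}\label{ex2}
Let $n=T=1$, and let $\tau>0$ be independent of $B$ with intensity $\gamma(t)=(t\wedge1)^4\ind_{t\le\tau}$. Take $F=\gamma^{1/4}r$, which satisfies the printed condition, and $\zeta=\tau^{-2}\ind_{\tau\le1}\in L^2$. Suppose that a solution exists. The driver vanishes after $\tau$, so $p(\tau-)+r(\tau)=p(\tau)=\tau^{-2}$ on $\{\tau\le1\}$. By predictability, $r(t)=t^{-2}-p(t-)$ for a.e.\ $t<\tau\wedge1$. There the driver equals $t^{-1}-tp(t-)$, which is not integrable near $0$. This is a contradiction.
\end{example}

\section{Conclusions}
Under the assumptions stated above, the maximum principles of \cite{GHWK} and the solvability results behind them follow from the bound \eqref{est} for the integration operator and the description \eqref{duality} of its adjoint. The bound solves the forward equation. Its transpose, together with predictable representation, solves the backward equation. The duality gives the increment formula \eqref{key}, whose remainder is nonpositive under concavity and is $o(\|v\|)$ under differentiability. These two properties yield the sufficient and the necessary principle, respectively. As in \cite{GHWK}, the differentiability of $V^{k+1}$ is a hypothesis, and it would be useful to derive it from conditions on the data.

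\end{document}
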